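# Identifying the Decodable Part of an Arbitrary Code from Noisy Patterns: Dimension-Free Stability on Positive Full-Rank and Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Equiprobable words of an unknown code are sent over a known memoryless channel, which is either Gaussian or discrete with positive, linearly independent transition rows. We prove that the output distribution determines the decodable part of the code in a stable way, with constants independent of the length $N$ and of the number $L$ of codewords. No separation, linearity, or reliability is assumed. Consequently, a quantizer within any fixed tolerance of maximum likelihood decoding can be inferred from $O(\ln|\mathcal F|)$ noisy patterns when the code lies in a known finite family $\mathcal F$. For unrestricted Gaussian codebooks, $O(LN\ln\ln L)$ patterns suffice and order $LN$ are necessary. The procedures use exhaustive search.

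**Keywords**—Unknown code, Noisy data, Vector quantization, Gaussian mixture, Sample size.

## 1. INTRODUCTION

A receiver that intercepts a coded transmission may have to learn the code before it can decode. Rampone [1] treated this task as the design of a vector quantizer from unlabeled noisy patterns. For a binary linear code with at most $L$ words, he gave a sample size of order $L\ln L$, provided that the patterns have been grouped correctly around the codewords. The grouping was left to a heuristic.

The grouping is the main difficulty. Good codes operate far beyond half their minimum distance, and at high noise two codes with no common word can have almost the same output distribution. One therefore cannot always recover the whole code from few patterns. One can still hope to recover everything that is useful for decoding. This leads to two questions.

QUESTION 1. If two codes have close output distributions, must they share the words that can be decoded?

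QUESTION 2. How many patterns does a receiver need in order to decode almost as well as one that knows the code?

We answer them for equiprobable codewords on a known channel, either Gaussian or discrete with positive, linearly independent rows. The answer to the first is yes, and the closeness required is a *constant*, independent of the length $N$ and of $L$ (Theorem 1). Among positive discrete channels, linear independence is also necessary.

For the second, a constant number of patterns per bit of description of the code suffices at any fixed tolerance (Theorem 3). In the discrete case this gives $O(LN)$ patterns for unrestricted codes. At positive rate, that is the order found in [1], now without assuming a correct grouping. It gives polynomially many patterns for every binary code with a polynomial-size encoder. In the Gaussian case, every equal-weight mixture of $L$ unit spherical Gaussians can be clustered within a fixed tolerance of the Bayes error from $O(LN\ln\ln L)$ samples (Theorem 4).

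Earlier guarantees are of three kinds.

(1) *Linear codes.* Valembois [2] studied the computational problem. Cluzeau and Tillich [3] gave a lower bound on the sample size and determined its order for LDPC codes. Singh, Krishnan, and Yardi [4] treat general linear families, with guarantees based on bounded-distance decoding.

(2) *Arbitrary binary codes.* De, Saks, and Tang [5], improving on Lovett and Zhang [6], recover any distribution on $L$ words from a binary symmetric channel in polynomial time. Their sample size is a power of $L$ whose exponent grows with the noise.

(3) *Gaussian codebooks.* Regev and Vijayaraghavan [7] showed that separation of order $\sqrt{\ln L}$ is the threshold for recovering all centers from polynomially many samples. Under this separation, Kwon and Caramanis [8] use $\tilde O(L^3N)$ samples at constant accuracy, through a stability bound that requires total variation of order $1/L$. Zhang and Meilă [9] also prove stability under separation. Closest in spirit is the work of Romanov, Bendory, and Ordentlich [10]. At a coarser accuracy than ours, they prove that *random* spherical codebooks are about as easy to learn as from labeled data precisely when the rate is below capacity. They suggest that decoding error, rather than separation, governs learning in general. Theorem 4 establishes the positive side of this suggestion for every codebook, at constant accuracy and up to a factor $\ln\ln L$.

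Several devices in the proofs are borrowed. Restricting to the region where a word is likely and inverting the channel on a few coordinates comes from [5,6]. Looking at the last variables in a random order comes from the satisfiability coding lemma [11]. The choice among candidate distributions is the Scheffé–Yatracos method [12], and building candidates from the sample follows [13]. Close reproduction vectors are merged as in [1]. The main new step is Lemma 1.

Section 2 fixes the model. Section 3 derives the stability theorem and the sample sizes from Lemma 1, which is proved in Section 4. Section 5 gives lower bounds and examples showing the role of the hypotheses.

## 2. CHANNELS, DECODERS, AND QUANTIZERS

We call a channel *admissible* if it is of one of the following two kinds.

**(D)** The input and output alphabets are finite, there are at least two inputs, all transition probabilities $W(b|a)$ are positive, and the rows $W(\cdot|a)$ are linearly independent. A word $x$ of length $N$ has output law $\nu_x(y)=\prod_iW(y_i|x_i)$. The binary symmetric channel (BSC) with error probability $0<\varepsilon<1/2$ is an example.

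**(G)** Words are points of $\mathbb R^N$, and $\nu_x$ is the Gaussian density with mean $x$ and identity covariance.

We use the same symbol for a density and its measure, and $\int$ denotes a sum in case (D). Two words *$\eta$-agree* if they are equal in case (D), or at Euclidean distance at most $\eta$ in case (G).

A *code* $C$ is a nonempty finite list of words. Repetitions are allowed and are counted in $L=|C|$. The noisy patterns are independent draws from

$$Q_C=\frac1L\sum_{c\in C}\nu_c .$$

We write

$$\Delta(C,C')=\frac12\int|Q_C-Q_{C'}|,\qquad S(C)=\frac1L\int\max_{c\in C}\nu_c .$$

Thus $S(C)$ is the probability that maximum likelihood decoding is correct when $C$ is known.

A finite set $C^*$ of reproduction vectors defines a quantizer. Its region $V_z^*$ consists of the patterns $y$ for which $z\in C^*$ maximizes $\nu_z(y)$, with ties broken by a fixed rule. For the BSC and for (G), these are the Voronoi regions. We measure the quantizer by

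$$S_\eta(C,C^*)=\max_\iota\ \frac1L\sum_z\nu_{\iota(z)}(V_z^*). \tag{1}$$

Here $\iota$ ranges over the one-to-one maps from a subset of $C^*$ to the entries of $C$ such that $z$ and $\iota(z)$ always $\eta$-agree. Clearly $S_\eta(C,C^*)\le S(C)$.

In case (D) without repetitions, (1) is the probability that the quantizer returns exactly the transmitted word. In case (G), it is the probability of returning the correct cluster, up to relabeling, together with its center to within $\eta$.

## 3. CODE ESTIMATION

### 3.1. Stability

The following lemma says that a word which often has appreciable posterior probability cannot be imitated by other words.

**LEMMA 1.** *Fix an admissible channel, $K\ge2$, and $\alpha,\rho\in(0,1)$. There is $\beta>0$, independent of $N$, with the following property. Let $X,X'$ be finite lists of words, with a weight $a_x\ge1$ on each entry, and set*

$$p=\sum_{x\in X}a_x\nu_x,\qquad p'=\sum_{x\in X'}a_x\nu_x,\qquad q=p+p'.$$

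*Suppose that $c\in X$ $\rho$-agrees with no word of $X'$, and that $\nu_c\{q\le K\nu_c\}\ge\alpha$. Then*

$$\int_{\{\nu_c\ge\beta q\}}|p-p'|\ \ge\ \beta. \tag{2}$$

*In case (D), one can take $\ln(1/\beta)\le(K/\alpha)^{O(1)}$, with an exponent depending only on the channel.*

The proof occupies Section 4.

**THEOREM 1.** *For every admissible channel and $\eta\in(0,1)$ there is $\tau(\eta)\in(0,1)$ such that the following holds for all $N$ and $L$. Let $C,C'$ be codes with*

$$|C'|\le|C|=L,\qquad\Delta(C,C')\le\tau(\eta).$$

*Let $U$ consist of the entries of either code that $\eta$-agree with no entry of the other. Then, for any pairwise disjoint decoding regions $V_c$,*

$$\sum_{c\in U}\nu_c(V_c)\le\eta L. \tag{3}$$

*In case (D), one can take $\ln(1/\tau(\eta))\le(2/\eta)^{O(1)}$.*

PROOF. Put $p=LQ_C$, $p'=LQ_{C'}$, and $q=p+p'$. The weights are $1$ and $L/|C'|\ge1$, so Lemma 1 applies to entries of either code. Take

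$$K=6/\eta,\qquad\alpha=\eta/6,\qquad\rho=\eta,\qquad\tau(\eta)=\eta\beta^2/6,$$

and let $A_c=\{q\le K\nu_c\}$. Since the regions are disjoint,

$$\sum_{c\in U}\nu_c(V_c\setminus A_c)\le\frac1K\int q=\frac{\eta L}3 .$$

The entries with $\nu_c(A_c)<\alpha$ contribute at most $2L\alpha=\eta L/3$ to $\sum_{c\in U}\nu_c(V_c\cap A_c)$.

Let $n$ be the number of remaining entries of $U$. Each satisfies (2). At any point $y$, at most $1/\beta$ entries have $\nu_c(y)\ge\beta q(y)$. Summing (2) therefore gives

$$n\beta\le\frac1\beta\int|p-p'|\le\frac{2L\tau(\eta)}\beta .$$

Hence $n\le\eta L/3$. Each of these entries contributes at most $1$, and (3) follows. ∎

One consequence concerns secrecy. In a wiretap code, message $j$ is sent as a uniformly chosen word of a subcode $C_j$.

**COROLLARY 1.** *Let $C_1,\dots,C_M$, $M\ge2$, be codes of equal size on an admissible channel. Suppose that $S(C_j)>\eta$ for all $j$, and that words of different subcodes never $\eta$-agree. Then the mutual information between a uniform message and the channel output is at least $\tau(\eta)^2/4$ nats.*

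PROOF. Theorem 1, applied to the maximum likelihood regions of $C_j$, gives $\Delta(C_j,C_k)>\tau(\eta)$ for $j\ne k$. So at most one $Q_{C_j}$ lies within total variation $\tau(\eta)/2$ of their average. Pinsker's inequality bounds the information below by $\frac{M-1}M\cdot2(\tau(\eta)/2)^2$. ∎

On these channels, disjoint subcodes that the eavesdropper could decode (separated by a constant in case (G)) thus never give strong secrecy. Bloch and Laneman [14] proved a statement of this kind for random codes on symmetric channels and conjectured that it holds more generally.

### 3.2. Reproduction Vectors

We *merge $C'$ at scale $\eta$* to obtain a codebook $C^*$. In case (D), we remove repetitions. In case (G), we keep a maximal subset whose pairwise distances exceed $2\eta$.

**THEOREM 2.** *Under the hypotheses of Theorem 1, the codebook obtained by merging $C'$ at scale $\eta$ satisfies $S_\eta(C,C^*)\ge S(C)-4\eta$.*

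PROOF. In case (G), every set $V$ satisfies

$$|\nu_x(V)-\nu_{x'}(V)|\le|x-x'|/2. \tag{4}$$

We write the proof for that case. In case (D), the words compared are equal and the losses due to (4) vanish.

Let $V_c$ be the maximum likelihood regions of $C$. Each $c\in C\setminus U$ is within $3\eta$ of some $z(c)\in C^*$. By (3) and (4),

$$LS(C)\le\frac52\eta L+\sum_{c\in C\setminus U}\nu_{z(c)}(V_c)\le\frac52\eta L+\int\max_{z\in C^*}\nu_z .$$

Each $z\in C^*\setminus U$ is within $\eta$ of an entry $\iota(z)$ of $C$, and the merging makes $\iota$ one-to-one. Using (3) and (4) again,

$$\int\max_{z\in C^*}\nu_z=\sum_{z\in C^*}\nu_z(V_z^*)\le\frac32\eta L+\sum_{z\in C^*\setminus U}\nu_{\iota(z)}(V_z^*).$$

The last sum is at most $LS_\eta(C,C^*)$. ∎

### 3.3. Sample Size

We say that a procedure *identifies $C$ with tolerance $\eta$ and confidence $\delta$* if its output satisfies

$$\Pr\big(S_\eta(C,C^*)\ge S(C)-\eta\big)\ge1-\delta. \tag{5}$$

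**THEOREM 3.** *For every admissible channel and $\eta\in(0,1)$ there is a constant $K_1$ with the following property. For every $N$, every finite family $\mathcal F$ of codes of length $N$, and every $\delta\in(0,1)$, one procedure achieves (5) for all $C\in\mathcal F$ from*

$$P\ge K_1\ln(2|\mathcal F|/\delta)$$

*patterns. This remains true if an adversary who has seen the sample replaces up to $P/K_1$ of the patterns.*

PROOF. Put $t=\tau(\eta/4)/7$ and $K_1=t^{-2}$. For later use, we assume only that $\mathcal F$ contains a code $C_0$ with

$$|C_0|\le|C|,\qquad\Delta(C,C_0)\le t. \tag{6}$$

Consider the sets $V=\{Q_{C_1}>Q_{C_2}\}$, with $C_1,C_2\in\mathcal F$, and let $f(V)$ be their observed frequencies. Accept a code $C'\in\mathcal F$ if $|Q_{C'}(V)-f(V)|\le3t$ for all these sets. Choose an accepted code of smallest size, and merge it at scale $\eta/4$.

By Hoeffding's inequality [15], the uncorrupted frequencies are all within $t$ of $Q_C(V)$, except with probability $2|\mathcal F|^2e^{-2Pt^2}\le\delta$. The adversary changes them by at most $t$. Then $C_0$ is accepted, so the chosen code has $|C'|\le|C|$.

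Taking $V=\{Q_{C_0}>Q_{C'}\}$ gives $\Delta(C_0,C')\le6t$. Hence $\Delta(C,C')\le\tau(\eta/4)$, and Theorem 2 applies. ∎

**COROLLARY 2.** *Fix a BSC with $0<\varepsilon<1/2$, and fix $\eta,\delta\in(0,1)$.*

*(a) For codes with at most $L_u$ words, $O(L_uN)$ patterns suffice for (5).*

*(b) For codes whose encoder is a Boolean circuit of fan-in two with at most $n\ge2$ nodes, inputs and outputs included, $O(n\ln n)$ patterns suffice for (5).*

*(c) A linear code of dimension at most $k$ with $S(C)\ge\eta$ is recovered exactly, with probability at least $1-\delta$, from $O(kN)$ patterns.*

PROOF. The three families have at most $2^{L_uN+1}$, $n^{O(n)}$, and $2^{kN}$ members. This proves (a) and (b).

For (c), decoding by coset leaders gives regions with $\nu_c(V_c)=S(C)$ for every $c$. Suppose that the code chosen above has $C'\ne C$. Since $|C'|\le|C|$, the intersection $C\cap C'$ is a proper subspace of $C$. At least half of $C$ then lies in $U$, and the left side of (3) is at least $\eta L/2$. This contradicts Theorem 1 at tolerance $\eta/4$. ∎

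In (a), on the successful event, $|C^*|\le L$ and at least $(S(C)-\eta)L$ reproduction vectors are exact codewords. The difference $D[C,C^*]$ of [1], which is the mean normalized Hamming distance from a reproduction vector to $C$, is then at most $1-S(C)+\eta$.

Gaussian codebooks do not form a finite family, but part of the sample can be used to produce one.

**THEOREM 4.** *For $\eta,\delta\in(0,1)$ there is $K_2=K_2(\eta,\delta)$ with the following property. On the Gaussian channel, for all $N$ and $L_u$, one procedure achieves (5) for every code of at most $L_u$ words in $\mathbb R^N$ from*

$$P\ge K_2\,L_uN\ln\ln(16L_u)$$

*patterns.*

PROOF. Keep $t$ as above, and put

$$m=\Big\lceil\frac N{\ln(16L_u)}\Big\rceil,\qquad n=\Big\lceil\frac{32}{t\delta}\Big\rceil,\qquad r^2=\frac{8N}{mt\delta}.$$

Set aside $nmL_u$ patterns. Call an entry of $C$ *missed* if it produced fewer than $m$ of them, or if the mean of its first $m$ patterns is farther than $r$ from it. By the inequalities of Chebyshev and Markov, respectively, each event has probability at most $t\delta/8$. So, with probability at least $1-\delta/2$, at most $tL/2$ entries are missed.

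For each $m$-subset of these patterns, take a $t$-net of the ball of radius $r$ about its mean. The nets can be chosen with at most

$$M=(enL_u)^m(1+2r/t)^N$$

points in total. Let $\mathcal F$ consist of the nonempty unordered lists of at most $L_u$ such points. Replace each entry that is not missed by a net point within distance $t$, and each missed entry by any net point. By (4), the resulting code satisfies (6).

Finally, $|\mathcal F|\le(2eM/L_u)^{L_u}$, and

$$\ln(M/L_u)=m\ln(en)+(m-1)\ln L_u+N\ln(1+2r/t).$$

We have $m\le N$, $(m-1)\ln L_u\le N$, and $r^2\le8\ln(16L_u)/(t\delta)$. Hence $\ln|\mathcal F|=O(L_uN\ln\ln(16L_u))$. Apply the proof of Theorem 3 to the remaining patterns, with confidence $\delta/2$. ∎

### 3.4. Identification Algorithm

The procedure used in both theorems is the following.

```
Step 1: Input: channel, tolerance, patterns, and a family F
        (for Theorem 4, build F from part of the patterns).
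Step 2: Test: keep the codes of F that predict every frequency f(V)
        to within 3t.
Step 3: Level number: choose a kept code C' of smallest size
        (any code, if none is kept).
Step 4: Output: the codebook C* obtained by merging C' at scale eta/4.
```

## 4. CODEWORD ISOLATION

We now prove Lemma 1. Write

$$\ell_x=\frac{\nu_x}{\nu_c},\qquad F=\frac{p-p'}{\nu_c},\qquad G=\frac q{\nu_c},\qquad A=\{G\le K\}.$$

Let $Y$ have law $\nu_c$, and let $A$ also denote the event $Y\in A$. Then $\Pr(A)\ge\alpha$. Since the weights are at least $1$,

$$\sum_{x\in X'}a_x\ell_x\le K\quad\text{and}\quad\ell_x\le K\ \text{ for all }x\in X',\qquad\text{on }A. \tag{7}$$

The word $c$ contributes at least $1$ to $F$. We must exclude that very many small terms from $X'$ cancel this contribution.

The idea is to reveal the noise gradually. To keep $\ell_x$ bounded, the event $A$ must depend on the last part of the noise that affects $\ell_x$. A single event can depend appreciably on only a bounded number of nearly independent variables. Almost all the terms can therefore be attached to a bounded number of *seeds*, and it is enough to invert the channel along those seeds.

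### 4.1. Seed Selection

**LEMMA 2.** *Let $A$ be an event and $\mathcal G_1\subseteq\dots\subseteq\mathcal G_n$ be $\sigma$-fields. Let $Z_i=M_iR_i$, where $M_i,R_i\ge0$ and $M_i$ is $\mathcal G_i$-measurable. Let $H_i$ be an event determined by $R_i$. Suppose that certain pairs of indices are declared to overlap, and that for some $\Gamma\ge1$ and integer $d\ge1$:*

*(i) $R_i$ is independent of $\mathcal G_i$, $E[R_i]=1$, $E[R_i^2]\le\Gamma$, and $E[R_i1_{H_i}]\ge1/2$;*

*(ii) if $j<i$ do not overlap, then, conditionally on $\mathcal G_i$, any square-integrable functions of $R_j$ and of $R_i$ have covariance at most $1/d$ times the product of their standard deviations.*

*Then for each $\theta>0$ there is a random set $J$, with $|J|\le d$ and $\{i\in J\}\in\mathcal G_i$, such that*

$$\Pr\Big(A,\ \sum_{i\ \mathrm{uncovered}}Z_i>\frac12\Big)\le\theta+\frac6\theta\sqrt{\frac\Gamma d}+8\sum_iE[Z_i1_{A\cap H_i}]. \tag{8}$$

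*Here $i$ is covered if it belongs to $J$ or overlaps an earlier member of $J$.*

PROOF. Define

$$g_i=1+R_i-\gamma_iR_i1_{H_i},\qquad\gamma_i=\frac2{E[R_i1_{H_i}]}\in[2,4].$$

Then $E[g_i|\mathcal G_i]=0$. Since $|g_i|\le1+3R_i$, we also have $E[g_i^2|\mathcal G_i]\le16\Gamma$.

Scan the indices in increasing order. Put $i$ in $J$ if fewer than $d$ indices have been selected, $i$ overlaps none of them, and

$$E[1_Ag_i|\mathcal G_i]\ge\theta .$$

We first bound the probability of making $d$ selections. Let $i_k$ be the $k$th selected index, and put $g_{(k)}=g_{i_k}$, with $g_{(k)}=0$ if there is no such index. Since $\{i_k=i\}\in\mathcal G_i$,

$$E[g_{(k)}^2]\le16\Gamma,\qquad E[1_Ag_{(k)}]\ge\theta\Pr(|J|=d)\qquad(1\le k\le d).$$

For $k<l$, the event $\{i_k=j,\ i_l=i\}$ belongs to $\mathcal G_i$, and is empty if $j,i$ overlap. Otherwise (ii) gives

$$E[g_jg_i|\mathcal G_i]\le\frac1{2d}E[g_j^2+g_i^2|\mathcal G_i].$$

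Summing over these events yields $E[g_{(k)}g_{(l)}]\le16\Gamma/d$. Thus $E[(\sum_kg_{(k)})^2]\le32\Gamma d$, and the Cauchy–Schwarz inequality gives

$$\theta d\,\Pr(|J|=d)\le\sqrt{32\Gamma d}. \tag{9}$$

Next, by conditioning on the first index at which the inequality inside holds,

$$\Pr\big(A,\ \Pr(A|\mathcal G_i)<\theta\text{ for some }i\big)\le\theta. \tag{10}$$

Suppose that $A$ occurs and that the events in (9) and (10) do not. Then, for each uncovered $i$, the $\mathcal G_i$-measurable event

$$O_i=\big\{E[1_Ag_i|\mathcal G_i]<\theta\le\Pr(A|\mathcal G_i)\big\}$$

occurs. On $O_i$, the definition of $g_i$ gives

$$E[R_i1_A|\mathcal G_i]\le4E[R_i1_{A\cap H_i}|\mathcal G_i].$$

Multiplying by $M_i1_{O_i}$ and taking expectations, we obtain $E[Z_i1_{A\cap O_i}]\le4E[Z_i1_{A\cap H_i}]$. Markov's inequality for $\sum_iZ_i1_{A\cap O_i}$ gives the last term of (8). ∎

In both applications, we take

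$$\theta=\alpha/8,\qquad d=\lceil\Gamma(384/\alpha^2)^2\rceil,$$

and verify that

$$\sum_iE[Z_i1_{A\cap H_i}]\le\alpha/32. \tag{11}$$

The right side of (8) is then at most $\alpha/2$. Consequently,

$$\Omega=A\cap\Big\{\sum_{i\ \mathrm{uncovered}}Z_i\le\frac12\Big\}\qquad\text{satisfies}\qquad\Pr(\Omega)\ge\frac\alpha2. \tag{12}$$

### 4.2. Discrete Channels

Let $w$ be the smallest transition probability, and put $\Lambda=\ln(1/w)$. Let $\mu>0$ be the smallest Kullback–Leibler divergence between two distinct rows of $W$. Let $m$ be the least integer such that

$$m\mu/4\ge\ln K,\qquad K\exp\Big(-\frac{m\mu^2}{32\Lambda^2}\Big)\le\frac\alpha{32}. \tag{13}$$

We use Hoeffding's inequality in the following form [15, Theorems 2 and 4]. A sum of $m$ terms in $[-\Lambda,\Lambda]$, either independent or sampled without replacement from a fixed list, deviates from its mean by $u$ or more in a given direction with probability at most $\exp(-u^2/(2m\Lambda^2))$.

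*The seeds.* Call $x\in X'$ *short* if it differs from $c$ in fewer than $m$ positions, and *long* otherwise. A short word has $\ell_x\ge w^m$ everywhere. By (7), there are at most $Kw^{-m}$ short entries.

Order the $N$ positions uniformly at random, independently of $Y$. For a long word $x$, let $T_x$ be the last $m$ positions in which it differs from $c$. Define

$$Z_x=a_x\ell_x(Y),\qquad R_x=\prod_{i\in T_x}\frac{W(Y_i|x_i)}{W(Y_i|c_i)},\qquad H_x=\{\ln R_x>m\mu/2\}.$$

Fix the order for the moment. Let $\mathcal G_x$ be generated by the letters of $Y$ that precede all of $T_x$, and list the long entries so that these fields increase. Then $Z_x/R_x$ is $\mathcal G_x$-measurable. Declare $x,x'$ to overlap if $T_x\cap T_{x'}\ne\emptyset$.

Condition (ii) holds by conditional independence. Condition (i) holds with $\Gamma=w^{-m}$. Indeed, $R_x\le w^{-m}$ and $E[R_x1_{H_x}]=\nu_x(H_x)$. Under $\nu_x$, the variable $\ln R_x$ is a sum of $m$ independent terms with total mean at least $m\mu$. So $\nu_x(H_x)\ge1/2$ by (13).

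Now fix $Y\in A$ and let the order vary. The set $T_x$ is a uniform $m$-subset of the $n_x$ positions where $x$ and $c$ differ. By (7), the mean of $\ln R_x$ is

$$\frac m{n_x}\ln\ell_x(Y)\le\ln K\le\frac{m\mu}4 .$$

Therefore $\Pr(H_x|Y)\le\alpha/(32K)$ on $A$. Together with (7), this proves (11) on average over the order. Averaging (8) over the order gives (12).

Let $I$ contain $\bigcup_{x\in J}T_x$ and, for each short entry, one fixed position where it differs from $c$. Then

$$|I|\le s:=dm+Kw^{-m}.$$

Every short or covered entry differs from $c$ somewhere in $I$. Hence, on $\Omega$,

$$\sum_{x\in X':\ x_I=c_I}a_x\ell_x(Y)\le\frac12. \tag{14}$$

*The inversion.* Form $Y'$ from $Y$ by redrawing each letter in a position $i\in I$ independently from $W(\cdot|c_i)$. For a fixed order, membership of $i$ in $I$ is determined by the letters of $Y$ preceding $i$. Given all earlier letters of $Y$ and $Y'$, the letter $Y_i'$ therefore has law $W(\cdot|c_i)$, whether or not it is redrawn. Thus $Y'$ has law $\nu_c$.

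By linear independence, there are functions $\phi_a$ on the output alphabet with

$$\sum_b\phi_a(b)W(b|a')=1_{\{a'=a\}}.$$

Let $\Phi\ge1$ bound their absolute values. Given $Y$ and the order, the conditional expectation of $\ell_x(Y')\prod_{i\in I}\phi_{c_i}(Y_i')$ is $\ell_x(Y)$ if $x_I=c_I$, and zero otherwise.

Apply this to each term of $F$. The entry $c$ contributes at least $1$, and the other entries of $X$ contribute nonnegative amounts. By (14),

$$E\Big[F(Y')\prod_{i\in I}\phi_{c_i}(Y_i')\ \Big|\ Y,\ \text{order}\Big]\ge\frac12\qquad\text{on }\Omega.$$

It follows that $E[|F(Y')|1_\Omega]\ge\alpha\Phi^{-s}/4$.

Changing one letter multiplies each $\ell_x$ by at most $w^{-2}$. So $G(Y')\le Kw^{-2s}$ on $\Omega$. Since $Y'$ has law $\nu_c$,

$$\int_{\{G\le Kw^{-2s}\}}|p-p'|\ge\frac{\alpha\Phi^{-s}}4 .$$

This is (2) with $\beta=\min(w^{2s}/K,\ \alpha\Phi^{-s}/4)$. Finally, $m=O(\ln(K/\alpha))$, so $\Gamma$, $d$, $s$, and $\ln(1/\beta)$ are at most $(K/\alpha)^{O(1)}$. ∎

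### 4.3. Gaussian Channel

Translate so that $c=0$. Then

$$\ell_x(y)=\exp\big(\langle x,y\rangle-|x|^2/2\big),$$

the set $A$ is convex, and $|x|>\rho$ for all $x\in X'$. Put $m=32\ln(32K/\alpha)$.

*The seeds.* Call $x\in X'$ *short* if $|x|^2<m$, and *long* otherwise. For a short entry, the Cauchy–Schwarz inequality gives

$$\alpha^2\le E[\ell_x(Y)1_A]\,E[1/\ell_x(Y)]\le e^mE[\ell_x(Y)1_A].$$

By (7), there are at most $Ke^m/\alpha^2$ short entries.

Write $Y=B_1$, where $B$ is a standard Brownian motion in $\mathbb R^N$. For a long entry, put $t_x=1-m/|x|^2$, and let $\mathcal G_x$ be the history of $B$ up to time $t_x$. Define

$$Z_x=a_x\ell_x(Y),\qquad R_x=\exp\big(\langle x,B_1-B_{t_x}\rangle-m/2\big),\qquad H_x=\{\ln R_x>m/2\}.$$

Again $Z_x/R_x$ is $\mathcal G_x$-measurable. List the long entries by increasing norm, and declare $x,x'$ to overlap if

$$|\langle x,x'\rangle|\ge|x||x'|/d .$$

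Condition (i) holds with $\Gamma=e^m$. Indeed, $\ln R_x$ is normal with mean $-m/2$ and variance $m$, and weighting by $R_x$ moves the mean to $m/2$.

For (ii), let $x$ precede $x'$. Given $\mathcal G_{x'}$, the variables $\ln R_x$ and $\ln R_{x'}$ are jointly normal with correlation $\langle x,x'\rangle/(|x||x'|)$. Gebelein's theorem [16] states that square-integrable functions of two jointly normal variables have absolute correlation no greater than that of the variables themselves. This gives (ii).

Given $Y$, the Brownian bridge formula shows that $\ln R_x$ is normal with mean $(1-t_x)\ln\ell_x(Y)$ and variance $t_xm$. On $A$, this mean is at most $\ln K\le m/4$. So

$$\Pr(H_x|Y)\le e^{-m/32}=\frac\alpha{32K}\qquad\text{on }A.$$

With (7), this proves (11), and hence (12).

Let $J^+$ consist of $J$ and all short entries, and put $t_x=0$ for the latter. Then

$$|J^+|\le s:=d+Ke^m/\alpha^2,$$

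and the event $x\in J^+$ is determined at time $t_x$. Set $h_x=x/|x|^2$. For both short and long entries,

$$|h_x|\le\sqrt{1-t_x}\,/\rho. \tag{15}$$

Moreover, every short or covered entry $x'$ satisfies

$$|\langle x',h_x\rangle|\ge1/d\quad\text{for some }x\in J^+. \tag{16}$$

If $x'\in J^+$, take $x=x'$. Otherwise take an earlier seed that it overlaps, and use $|x'|\ge|x|$.

*A segment inside $A$.* Put $r=\alpha\rho/(8s^2)$, and fix $x\in X'$. Condition on the history up to $t_x$ and on the component of $B_1-B_{t_x}$ orthogonal to $x$. Then $Y$ varies on a line parallel to $x$, with density at most $(2\pi(1-t_x))^{-1/2}$.

The convex set $A$ meets this line in an interval. If $Y\in A$ but one of $Y\pm rsh_x$ is outside $A$, then $Y$ lies in the interval within distance $rs|h_x|$ of an endpoint. By (15), this has conditional probability at most $rs/\rho$. The probability that it happens for some $x\in J^+$ is therefore at most

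$$\frac{rs}\rho\sum_x\Pr(x\in J^+)\le\frac\alpha8. \tag{17}$$

Let $\xi_x$ be independent and uniform on $[-1,1]$, independently of $B$, and put

$$h=\sum_{x\in J^+}\xi_xh_x .$$

For $|u|\le r$, the point $Y+uh$ is a convex combination of $Y$ and the points $Y\pm rsh_x$, $x\in J^+$. On $A$, outside the event in (17), it therefore belongs to $A$.

*The inversion.* Define positive measures on the real line, with $\delta_\zeta$ denoting the unit mass at $\zeta$, by

$$\sigma=\sum_{x\in X}a_x\ell_x(Y)\,\delta_{\langle x,h\rangle},\qquad\sigma'=\sum_{x\in X'}a_x\ell_x(Y)\,\delta_{\langle x,h\rangle}.$$

Then $\sigma(\{0\})\ge1$, and

$$F(Y+uh)=\int e^{u\zeta}\,d(\sigma-\sigma')(\zeta),\qquad G(Y+uh)=\int e^{u\zeta}\,d(\sigma+\sigma')(\zeta).$$

Put $\kappa=\alpha/(32Kd)$. Given $B$, (16) shows that each short or covered entry $x'$ has $|\langle x',h\rangle|<\kappa$ with probability at most $\kappa d$. By (7) and Markov's inequality, the probability that $A$ occurs and these entries put mass more than $1/4$ in $(-\kappa,\kappa)$ is at most $4K\kappa d=\alpha/8$.

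Combining this with (12) and (17), we find an event of probability at least $\alpha/4$ on which the segment $\{Y+uh:|u|\le r\}$ lies in $A$ and

$$\int\cosh(r\zeta)\,d(\sigma+\sigma')\le K,\qquad\sigma(\{0\})\ge1,\qquad\sigma'\big((-\kappa,\kappa)\big)\le\frac34. \tag{18}$$

By Lemma 3 of the Appendix, (18) implies

$$\frac1{2r}\int_{-r}^r|F(Y+uh)|\,du\ge\lambda, \tag{19}$$

where $\lambda>0$ depends only on $K,r,\kappa$.

*Return to the law of $Y$.* Fix $|u|\le r$ and the values $\xi_x$. We have $Y+uh=B_1+\int_0^1v_t\,dt$, where

$$v_t=u\sum_{x\in J^+}\frac{\xi_xh_x}{1-t_x}\,1_{\{t>t_x\}}.$$

This process is predictable, because $x\in J^+$ is known at time $t_x$. By (15), $(\int_0^1|v_t|^2dt)^{1/2}\le rs/\rho\le1$. Girsanov's theorem [17, Section 3.5] shows that $Y+uh$ is standard normal under the probability with density

$$\mathcal E=\exp\Big(-\int_0^1\langle v_t,dB_t\rangle-\frac12\int_0^1|v_t|^2dt\Big).$$

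The variable $1/\mathcal E$ is a mean-one stochastic exponential multiplied by $\exp(\int_0^1|v_t|^2dt)$, so $E[1/\mathcal E]\le3$. Take $f=|F|1_A$, which is at most $K$. Then

$$\big(E[f(Y+uh)]\big)^2\le E[1/\mathcal E]\;E[\mathcal Ef(Y+uh)^2]\le3K\int_A|p-p'|.$$

On the other hand, by (19), the average of $E[f(Y+uh)]$ over $u$ and $\xi$ is at least $\alpha\lambda/4$. Thus (2) holds with

$$\beta=\min\Big(\frac1K,\ \frac{(\alpha\lambda)^2}{48K}\Big).$$

None of these constants depends on $N$ or on the lists. This completes the proof of Lemma 1. ∎

## 5. LOWER BOUNDS AND EXAMPLES

### 5.1. Necessary Sample Size

As a bound in terms of $|\mathcal F|$, Theorem 3 has the best possible order for discrete channels. Theorem 4 is optimal up to the factor $\ln\ln(16L_u)$.

**THEOREM 5.** *Let $\eta=\delta=1/10$.*

*(a) For every channel of type (D) and every $L$, there is a family of codes of some length, with $\ln|\mathcal F|=O(L)$, for which (5) requires $P>L/2$.*

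*(b) On the Gaussian channel, achieving (5) for all codes of $L$ words in $\mathbb R^N$ requires $P>LN$.*

PROOF. We draw a code at random so that $E[S(C)]\ge0.99$. If (5) held for every code, the quantizer would return a word that $\eta$-agrees with a newly transmitted word with probability at least $0.79$. We show that this is impossible even when the index of every transmitted word is revealed.

(a) Start from $L$ words long enough to be decoded with probability $0.99$. Append $n$ independent uniform letters to each. Since the channel is positive, a constant $n$ makes the probability of guessing these letters from one observation at most $0.1$. The resulting family has $\ln|\mathcal F|=O(L)$.

If $P\le L/2$, the new word has not been sent before with probability at least $1/2$. The success probability is then at most $0.55$.

(b) Add independent standard normal vectors to $L$ fixed points that are sufficiently far apart. If $P\le LN$, the number $n$ of earlier transmissions of the new word is at most $3N$ with probability at least $2/3$.

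Given all observations, that word is normal with covariance $(n+2)^{-1}$ times the identity. When $n\le3N$, any ball of radius $1/10$ has posterior probability at most

$$\Pr(\chi_N^2\le N/20)\le(e/20)^{N/2}<0.37 .$$

The success probability is thus at most $\frac13+\frac23\cdot0.37=0.58$. ∎

### 5.2. Role of the Hypotheses

EXAMPLE 1. *Dependent rows.* Suppose that distinct inputs $a_1,\dots,a_n$ have linearly dependent rows. Let $C$ and $C'$ consist of the even and the odd permutations of $(a_1,\dots,a_n)$, so that $L=n!/2$. Then

$$L\big(Q_C(y)-Q_{C'}(y)\big)=\det\big[W(y_i|a_j)\big]_{i,j}=0 .$$

The codes are disjoint and $S(C)\ge1/L$, so (3) fails for $\eta<1/L$. Hence a positive discrete channel satisfies Theorem 1 if and only if its rows are linearly independent.

EXAMPLE 2. *Undecodable words.* On the BSC, the words of even weight and those of odd weight form disjoint codes of equal size, with $\Delta(C,C')=(1-2\varepsilon)^N$. So Theorem 1 cannot be strengthened to say that the two codes share most of their words.

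EXAMPLE 3. *Unequal sizes.* On the BSC, let $C$ consist of the zero word and $C'$ of the $N$ words of weight one. Under $Q_C$, the ratio $Q_{C'}/Q_C$ is an average of $N$ independent bounded variables of mean one. Hence $\Delta(C,C')=O(N^{-1/2})$, although $S(C)=1$ and the codes are disjoint. The condition $|C'|\le|C|$ therefore cannot be dropped, and neither can the lower bound on the weights in Lemma 1. This is why the algorithm chooses a smallest accepted code.

## 6. CONCLUSIONS

For equiprobable codewords on an admissible channel, knowing the output distribution to constant accuracy is enough to find the part of a code that matters for decoding. The accuracy required does not deteriorate with the length or the size of the code. Near-optimal decoding of an unknown code thus reduces to fitting its output distribution with a code that is no larger. This gives a sample size proportional to the description length, and a nearly optimal one for unrestricted Gaussian codebooks.

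The results concern sample size only, and the search over candidate codes is not efficient. The constant $K_1$ is exponential in a power of $1/\eta$ for discrete channels. For the Gaussian channel, the constants come from a compactness argument and are not explicit. We do not know whether a polynomial dependence on $1/\eta$ is possible in the discrete case, whether Theorem 1 extends to all full-rank channels with zero transition probabilities, or whether the factor $\ln\ln(16L_u)$ can be removed.

## APPENDIX

Here we justify (19).

**LEMMA 3.** *For all $K,r,\kappa>0$ there is $\lambda>0$ such that any two positive measures $\sigma,\sigma'$ on $\mathbb R$ satisfying (18) obey*

$$\frac1{2r}\int_{-r}^r\Big|\int e^{u\zeta}\,d(\sigma-\sigma')(\zeta)\Big|\,du\ge\lambda .$$

PROOF. Otherwise there are pairs $\sigma_n,\sigma_n'$ satisfying (18) for which the left side tends to zero. The first condition in (18) bounds their masses and makes them tight. Along a subsequence, they converge weakly to finite measures $\sigma,\sigma'$.

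The same condition makes $e^{u\zeta}$ uniformly integrable for each $|u|<r$, so the Laplace transforms converge there. By Fatou's lemma and continuity, the transforms of $\sigma$ and $\sigma'$ coincide on $(-r,r)$. Hence $\sigma=\sigma'$.

But $\{0\}$ is closed and $(-\kappa,\kappa)$ is open, so weak convergence gives $\sigma(\{0\})\ge1$ and $\sigma'((-\kappa,\kappa))\le3/4$. This is a contradiction. ∎
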